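\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\overline{X}}

\title{A Sharp Threshold for Uniqueness in Mean Field Investment-Consumption Games with Multiplicative Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean field game in which finitely many types of agents with power utilities trade independent stocks and compare themselves with the population's habit and terminal wealth. Let $b_k=\theta_k(1-1/\gamma_k)$, where $\gamma_k$ is the relative risk aversion of type $k$ and $\theta_k$ its competition weight. We prove that the equilibrium is unique for every choice of the other data if and only if $b_j+b_k\le1$ for all $j\ne k$. This answers the uniqueness question left open by Liang and Zhang, who take $\gamma_k<1$. For common preferences the threshold is $b=1/2$, that is, $\gamma=2$ when $\theta=1$. Above it, $K$ types that differ only in constant Sharpe ratios can have at least $2K-1$ equilibria on a long horizon. With piecewise constant Sharpe ratios they can have exponentially many, and computing an approximate equilibrium is PPAD-hard, whereas it takes polynomial time for $b\le1/2$. These examples use very unequal type masses and a small initial habit. For constant coefficients we also prove that the expected consumption of each type has at most one hump, and that aggregate consumption has none.
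\end{abstract}

\section{Introduction}

In the ``catching up with the Joneses'' model of \cite{Abel}, an agent measures her consumption against a living standard formed by the past consumption of others. Mean field games \citep{HMC,LL} make it possible to study such comparisons among many agents with different investment opportunities. When the benchmarks are geometric averages and the coefficients are constant, \cite{LZ} and \cite{LS} find explicit equilibria, unique within natural classes of strategies; see also \cite{Fu}. A habit benchmark behaves differently, because it is an arithmetic average and has a memory.

The two closest papers are \cite{BWY} and \cite{LiangZhang}. The first introduces external habits into this class of games, and its Theorem 3.2 states existence and uniqueness for identical agents with risk aversion below one. The second allows finitely many types and adds a wealth benchmark, again with risk aversions below one. It obtains an equilibrium from Schauder's theorem, and its Remark 3 leaves uniqueness open beyond short horizons. It also finds hump-shaped consumption numerically and attributes an important role in this to heterogeneity. More recently, \cite{ChoiJeon} proved existence under weak interaction in a heterogeneous game with adjustment costs and a geometric benchmark.

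We ask when the heterogeneous habit game makes a definite prediction. We use the power utility model of \cite{LiangZhang}, which has no common noise, and we also allow risk aversions $\gamma_k>1$, the usual range in applications. The answer depends only on the numbers
\[
b_k=\theta_k\Big(1-\frac1{\gamma_k}\Big),
\]
where $\theta_k\in(0,1]$ is the competition weight. Our contributions are the following.

First, the equilibrium is unique for all horizons, markets, type masses and initial data if and only if
\begin{equation}\label{cond}
b_j+b_k\le1\qquad\text{for all }j\ne k
\end{equation}
(Theorem \ref{thm:unique}). When all $\theta_k=1$, this reads $1/\gamma_j+1/\gamma_k\ge1$. It always holds in the range considered by \cite{LiangZhang}.

Second, beyond this threshold the growth of the living standard can be self-fulfilling. Fix common preferences with $b>1/2$. Then $K$ types with equal wealth and constant Sharpe ratios can have at least $2K-1$ equilibria. With enough types, the set of equilibrium growth rates can approximate any nonempty compact subset of $(0,\infty)$ (Corollary \ref{cor:many}). The construction uses a long horizon, very unequal masses and a small initial habit.

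Third, for common preferences the same threshold separates tractable from intractable games. With piecewise constant Sharpe ratios, an equilibrium that meets every budget within a factor of two can be computed in polynomial time if $b\le1/2$. For each rational choice of preferences with $b>1/2$ this task is PPAD-hard. There can also be $3^M$ equilibria with $2M+1$ types (Theorem \ref{thm:hard}). Hence, unless all PPAD problems are solvable in polynomial time, no efficiently computable formula covers this range.

Fourth, with constant coefficients all equilibria obey the same shape restrictions. For each type, expected consumption and the consumption-to-wealth ratio have at most one hump. Aggregate consumption has none. A hump in expected consumption is impossible with one type and does occur with two (Theorem \ref{thm:hump}).

Consumption externalities are known to cause indeterminacy when combined with endogenous labor supply \citep{ACR} or with nonconcave preferences \citep{SN}. Neither feature is present here. Our threshold has an analogue in exchange economies. Risk aversion at most two gives uniqueness with two agents, two goods and a common power utility; see the result of Loi and Matta surveyed in \cite{TW}. Markets with an elasticity of substitution below $1/2$ are PPAD-hard \citep{CPY}. Hardness is also known for markets with social influence networks \citep{ChenTeng} and for general finite-state mean field games \citep{YGH}. Those constructions can choose agent-specific preferences, a network, or the rewards. In ours, all agents have the same preferences and wealth and watch the same benchmarks, so the interactions have to be created by Sharpe ratios and masses alone. The main tool is a piecewise linear approximation of the budget equations, in the spirit of max-plus dequantization \citep{Litvinov}, whose error is only logarithmic in the data.

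Section \ref{sec:model} describes the game. Section \ref{sec:mfg} treats existence and uniqueness, Section \ref{sec:mult} multiplicity and complexity, and Section \ref{sec:hump} the shape of consumption. Section \ref{sec:concl} lists open problems. The approximation estimate is proved in the Appendix.

\section{Problem Formulation}\label{sec:model}

Fix a horizon $T>0$. An agent of type $k\in\{1,\dots,K\}$ can hold a bond with zero interest and her own stock, which has drift $\mu_k(t)$ and volatility $\sigma_k(t)$. The stocks of different agents are driven by independent Brownian motions. If she invests the fraction $\pi_t$ of her wealth in the stock and consumes at rate $c_tX_t$, then
\begin{equation}\label{wealth}
\frac{dX_t}{X_t}=\pi_t\mu_k(t)\,dt+\pi_t\sigma_k(t)\,dW_t-c_t\,dt,\qquad X_0=x_k .
\end{equation}
A control is admissible if it is progressively measurable, $c\ge0$, and $\int_0^T(\pi_t^2+c_t)\,dt<\infty$ a.s.

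With $n$ agents, the benchmarks are the arithmetic mean of the individual habits, which follow $dZ^i_t=\delta(c^i_tX^i_t-Z^i_t)\,dt$ from $z_0$, and the geometric mean of the terminal wealths. In the mean field game they are replaced by a continuous function $Z:[0,T]\to(0,\infty)$ and a number $\X>0$. Type $k$ maximizes
\begin{equation}\label{objective}
\E\left[\int_0^TU_k\Big(\frac{c_tX_t}{Z_t^{\theta_k}}\Big)dt+U_k\Big(\frac{X_T}{\X^{\theta_k}}\Big)\right],
\qquad U_k(y)=\frac{y^{1-\gamma_k}}{1-\gamma_k},
\end{equation}
where $U_k(0)=-\infty$ if $\gamma_k>1$.

\begin{assumption}\label{ass}
The \emph{preferences} satisfy $\gamma_k\in(0,\infty)\setminus\{1\}$ and $\theta_k\in(0,1]$. The masses $F_k$ of the types are positive and sum to one. The numbers $x_k,z_0,\delta$ are positive. The functions $\mu_k,\sigma_k$ are positive, deterministic and piecewise constant.
\end{assumption}

This assumption is in force throughout. The model of \cite{LiangZhang} is the case of constant coefficients, common initial wealth $x_0$, and $p_k=1-\gamma_k\in(0,1)$. We use their notion of equilibrium.

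\begin{definition}[Mean field equilibrium]
An equilibrium is a pair $(Z,\X)$ such that the optimal controls $(\pi^k,c^k)$ in \eqref{objective} and their wealth processes $X^k$ satisfy
\begin{equation}\label{consistency}
Z_t=z_0e^{-\delta t}+\delta\int_0^te^{-\delta(t-s)}\sum_kF_k\E[c^k_sX^k_s]\,ds,\qquad
\log\X=\sum_kF_k\E[\log X^k_T].
\end{equation}
\end{definition}

Let $\eta_k=\mu_k/\sigma_k$ be the Sharpe ratio, and set
\[
A_k(t)=\int_0^t\eta_k(s)^2ds,\qquad a_k(t)=\frac{1-\gamma_k}{2\gamma_k^2}A_k(t),\qquad g_k(t)=\frac{1+\gamma_k}{2\gamma_k^2}A_k(t).
\]
Note that $b_k\ne0$ and $1-b_k\ge\min(1,1/\gamma_k)$. We write $\Lambda\ge2$ for any upper bound on $K$, $T$, $1/T$, $\delta$, $1/\delta$ and all $\eta_k^2$, and put
\[
R=\Lambda^2+|\log z_0|+\max_k|\log x_k| .
\]
Constants $C,C_1,C_2$ depend only on $\min_k\theta_k$, $\min_k\gamma_k$ and $\max_k\gamma_k$. Vectors carry the maximum norm.

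\section{Mean Field Games}\label{sec:mfg}

\subsection{Best Responses and the Budget Equations}

The best response follows from the martingale method of \cite{KLS} and \cite{CoxHuang}. For constant coefficients and $\gamma_k<1$ it is Lemma 3.5 of \cite{LiangZhang}.

\begin{lemma}\label{lem:br}
Given $(Z,\X)$, let
\[
H_k(t)=\int_t^Te^{a_k(s)}Z_s^{b_k}ds+e^{a_k(T)}\X^{b_k},\qquad H_k=H_k(0),\qquad \lambda_k=\frac{x_k}{H_k}.
\]
The unique optimal control of type $k$ is $\pi^k=\mu_k/(\gamma_k\sigma_k^2)$, $c^k_t=e^{a_k(t)}Z_t^{b_k}/H_k(t)$. Moreover,
\begin{equation}\label{moments}
m_k(t):=\E[c^k_tX^k_t]=\lambda_ke^{g_k(t)}Z_t^{b_k},\qquad
\E[\log X_T^k]=\log\lambda_k+\frac{A_k(T)}{2\gamma_k}+b_k\log\X .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index and let $\xi_t=\exp(-\int_0^t\eta\,dW-A(t)/2)$. Then $\E[\xi_t^{1-1/\gamma}]=e^{a(t)}$ and $\E[\xi_t^{-1/\gamma}]=e^{g(t)}$. For every admissible control, $\xi X+\int_0^\cdot\xi cX\,dt$ is a nonnegative local martingale, so its terminal expectation is at most $x$.

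By It\^o's formula, the stated control has wealth $\lambda\xi_t^{-1/\gamma}e^{-a(t)}H(t)$. Its consumption rate is $\lambda\xi_t^{-1/\gamma}Z_t^b$ and its terminal wealth is $\lambda\xi_T^{-1/\gamma}\X^b$. This gives \eqref{moments}, a finite objective value, and equality in the budget constraint. The marginal utilities of consumption and terminal wealth are $\lambda^{-\gamma}\xi_t$ and $\lambda^{-\gamma}\xi_T$. By strict concavity, this consumption and terminal wealth are the unique optimal ones. For any control that produces them, the local martingale above is a martingale. This determines the wealth process and hence the control.
\end{proof}

We now treat $\lambda\in(0,\infty)^K$ as the unknown. Define $(Z^\lambda,\X^\lambda)$ by
\begin{equation}\label{system}
\begin{split}
&\dot Z_t=\delta\Big(\sum_kF_k\lambda_ke^{g_k(t)}Z_t^{b_k}-Z_t\Big),\qquad Z_0=z_0,\\
&\Big(1-\sum_kF_kb_k\Big)\log\X=\sum_kF_k\Big(\log\lambda_k+\frac{A_k(T)}{2\gamma_k}\Big).
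\end{split}
\end{equation}
A solution of the ODE stays above $z_0e^{-\delta T}$, and there the right side is Lipschitz because $b_k<1$. So $(Z^\lambda,\X^\lambda)$ is well defined and continuous in $\lambda$ and in the masses. Let
\[
E_k(\lambda)=\lambda_kH_k,\qquad\text{with $H_k$ evaluated at }(Z^\lambda,\X^\lambda).
\]
By Lemma \ref{lem:br}, equilibria correspond one-to-one to solutions of the \emph{budget equations}
\begin{equation}\label{budget}
E_k(\lambda)=x_k,\qquad k=1,\dots,K .
\end{equation}
In particular, every $\lambda$ is an exact equilibrium for the initial wealths $E_k(\lambda)$.

\subsection{Existence and Uniqueness}

\begin{proposition}\label{prop:exist}
There is an equilibrium with $\|\log\lambda\|\le CR$.
\end{proposition}

\begin{proof}
Write $\chi=\log\X$, and let $(\tilde Z,\tilde\chi)$ be the right sides of \eqref{consistency}. Since $g_k-a_k=A_k/\gamma_k$, we have $\int_0^Tm_k\,dt\le x_ke^{A_k(T)/\gamma_k}$. Thus $\tilde Z$ always takes values in
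\[
J=\Big[z_0e^{-\delta T},\ z_0+\delta\max_kx_ke^{A_k(T)/\gamma_k}\Big].
\]
If $Z$ takes values in $J$, then $|\log H_k-(b_k\chi)^+|\le CR$, and \eqref{moments} gives
\[
\Big|\tilde\chi+\sum_kF_k(b_k\chi)^-\Big|\le C_1R .
\]
So $\tilde\chi\le C_1R$. If also $\chi\le C_1R$, then $\tilde\chi\ge-b^*\chi^--C_2R$, where $b^*=\max_kb_k^+<1$. Hence the continuous map $(Z,\chi)\mapsto(\tilde Z,\tilde\chi)$ preserves $C([0,T];J)\times[-C_2R/(1-b^*),C_1R]$. On this set the functions $m_k$ are uniformly bounded, so the functions $\tilde Z$ are uniformly Lipschitz. Schauder's theorem gives a fixed point, and the bound on $\log H_k$ gives the bound on $\log\lambda_k$.
\end{proof}

\begin{theorem}\label{thm:unique}
Fix the preferences $(\gamma_k,\theta_k)_{k\le K}$. The following are equivalent.
\begin{itemize}
\item[(a)] $b_j+b_k\le1$ for all $j\ne k$.
\item[(b)] There is exactly one equilibrium for every horizon and every choice of the other data in Assumption \ref{ass}.
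\item[(c)] There is exactly one equilibrium for every such choice with constant coefficients and common initial wealth.
\end{itemize}
\end{theorem}

Clearly (b) implies (c). We prove that (c) implies (a) in Section \ref{sec:const}. The remaining implication uses the oscillation of a logarithmic ratio, as in the projective metric of \cite{Birkhoff}.

\begin{proof}[Proof that (a) implies (b)]
Let $(Z,\X)$ and $(Z',\X')$ be distinct equilibria; primes refer to the second one. Adjoin an isolated point $*$ to $[0,T]$, and define the continuous function
\[
w(t)=\log(Z_t/Z'_t),\qquad w(*)=\log(\X/\X').
\]
Let $\overline w$ and $\underline w$ be its maximum and minimum. Since $w(0)=0$ and $w\not\equiv0$, we have $\underline w\le0\le\overline w$ and $\underline w<\overline w$.

The ratio $H_k/H_k'$ is the average of $e^{b_kw}$ under a probability measure with full support in $[0,T]\cup\{*\}$. Therefore $H_k/H'_k=e^{b_ks_k}$ for some $s_k\in(\underline w,\overline w)$. By \eqref{moments} and \eqref{consistency},
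\begin{equation}\label{ratio}
\frac{m_k(t)}{m'_k(t)}=e^{b_k(w(t)-s_k)},\qquad w(*)=\sum_kF_kb_k\big(w(*)-s_k\big).
\end{equation}

Suppose $\overline w>0$. We claim that
\begin{equation}\label{top}
\overline w\le b_j(\overline w-s_j)\qquad\text{for some }j.
\end{equation}
If the maximum is attained at $*$, this follows from the second identity in \eqref{ratio}. Otherwise it is attained at some $t\in(0,T]$, and there
\[
0\le\dot w(t)=\delta\Big(\frac{\sum_kF_km_k(t)}{Z_t}-\frac{\sum_kF_km'_k(t)}{Z'_t}\Big).
\]
Then $m_j(t)/m_j'(t)\ge e^{\overline w}$ for some $j$, which is \eqref{top}. In the same way, $\underline w<0$ implies
\begin{equation}\label{bottom}
-\underline w\le b_k(s_k-\underline w)\qquad\text{for some }k.
\end{equation}
These inequalities force $b_j>0$ and $b_k>0$, respectively.

If $\underline w=0$, then $s_j>0$, and \eqref{top} contradicts $b_j<1$. The case $\overline w=0$ is symmetric. So both inequalities hold, and we add them. If $j=k$, we get $\overline w-\underline w\le b_j(\overline w-\underline w)$, which is impossible. If $j\ne k$, we get $\overline w-\underline w<(b_j+b_k)(\overline w-\underline w)$, which contradicts (a).
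\end{proof}

\section{Multiple Mean Field Equilibria}\label{sec:mult}

Both constructions in this section rest on one approximation. Suppose that all $\gamma_k>1$, so that $0<b_k<1$. Define the increasing functions
\[
\omega_k(t)=\frac{g_k(t)}{1-b_k},\qquad \nu_k(t)=-\frac{a_k(t)}{b_k}=\frac{A_k(t)}{2\theta_k\gamma_k}.
\]
From $g_k-a_k=A_k/\gamma_k$ we obtain
\begin{equation}\label{identity}
(1-b_k)\,\omega_k(t)=(2\theta_k-b_k)\,\nu_k(t).
\end{equation}
Use the coordinates $v_k=\log(F_k\lambda_k)/(1-b_k)$, and set
\begin{equation}\label{tropical}
\begin{split}
&\zeta(t)=\max_j\big(v_j+\omega_j(t)\big),\qquad M_{kj}=\max_{0\le t\le T}\big(\omega_j(t)-\nu_k(t)\big),\\
&P_k(v)=(1-b_k)v_k+b_k\max_j(v_j+M_{kj}).
\end{split}
\end{equation}

\begin{proposition}\label{prop:approx}
Suppose that all $\gamma_k>1$. There is a constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] If $\log z_0\le\max_jv_j$, then for all $k$ and all $t\in[1/(2\Lambda),T]$,
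\[
|\log(F_kE_k(\lambda))-P_k(v)|\le C\log\Lambda,\qquad|\log Z_t^\lambda-\zeta(t)|\le C\log\Lambda .
\]
\item[(ii)] If $\log z_0\le\max_k\log(F_kx_k)-C\Lambda^2$, then the hypothesis of (i) holds for every $\lambda$ such that $E_k(\lambda)\ge x_k/2$ for all $k$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app}. To pass from the approximation to exact equilibria, call a zero $v^*$ of a piecewise affine map $Q$ \emph{regular} if $Q(v)=B(v-v^*)$ near $v^*$, with $B$ invertible.

\begin{lemma}\label{lem:lift}
Let $Q(v)=B(v-v^*)$ on the closed ball of radius $r$ about $v^*$, with $B$ invertible. If $S$ is continuous and $\|S-Q\|\le r/(2\|B^{-1}\|)$ on this ball, then $v\mapsto v-B^{-1}S(v)$ maps the ball into its interior, and $S$ has a zero there.
\end{lemma}

\begin{proof}
The map equals $v^*-B^{-1}(S-Q)(v)$. Apply Brouwer's theorem.
\end{proof}

\subsection{Constant Coefficients}\label{sec:const}

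Label the types $0,\dots,K-1$, with $K\ge2$. In this subsection $\omega_k(t)$ and $\nu_k(t)$ are linear in $t$, and $\omega_k,\nu_k$ denote their slopes. For $T>1$, the \emph{growth rate} of an equilibrium is $T^{-1}\log(Z_T/Z_1)$. The first unit of time is omitted so that the adjustment away from $z_0$ is not counted.

\begin{theorem}\label{thm:many}
Let the coefficients be constant and let all agents have initial wealth $x_0$. Suppose that $\nu_1,\dots,\nu_{K-1}$ are distinct and that, for all $k\ge1$,
\begin{equation}\label{gap}
b_0\le b_k,\qquad b_0+b_k>1,\qquad(b_0+b_k-1)(\nu_k-\omega_0)>b_0(\nu_0-\omega_0)^+ .
\end{equation}
Fix a sufficiently small $\kappa>0$. Let $F_k$ be proportional to $e^{Tf_k}$, where
\begin{equation}\label{masses}
f_0=0,\qquad f_k=\kappa-(2\theta_k-1)\nu_k-b_0(\nu_k-\nu_0)\quad(k\ge1),
\end{equation}
and let
\[
\mathcal Y=\{\omega_0\}\cup\bigcup_{k\ge1}\Big\{\nu_k-\frac{\kappa}{b_0+b_k-1},\ \nu_k+\frac{\kappa}{1-b_0}\Big\}.
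\]
Fix $\delta,x_0,\varepsilon>0$. For every sufficiently large $T$ and every sufficiently small $z_0$ (depending on $T$), there are at least $2K-1$ equilibria, and the set of growth rates of all equilibria is within Hausdorff distance $\varepsilon$ of $\mathcal Y$.

At least $2K-1$ equilibria remain if finitely many arbitrary types are then added with sufficiently small masses.
\end{theorem}

\begin{proof}
By \eqref{gap}, $b_0>0$ and $\theta_k>b_k>1/2$ for $k\ge1$. In particular, all risk aversions exceed one. Since $b_0+b_k-1<b_0$, we also have $\nu_k>\max(\omega_0,\nu_0)$ for $k\ge1$.

\emph{Step 1: reduction to one equation.} Here $M_{kj}=T(\omega_j-\nu_k)^+$. Put $v=Tu$, and define $\alpha=\alpha(u)$ and $y=y(u)$ by
\[
\alpha=\max_ju_j,\qquad\alpha+y=\max_j(u_j+\omega_j).
\]
Then $P(Tu)=T\hat P(u)$, where
\begin{equation}\label{Phat}
\hat P_k(u)=(1-b_k)u_k+b_k\max_j\big(u_j+(\omega_j-\nu_k)^+\big)=(1-b_k)u_k+b_k\big(\alpha+(y-\nu_k)^+\big).
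\end{equation}
For an arbitrary vector $f$, define
\[
\varphi_k(y)=f_k-b_k(y-\nu_k)^+,\quad\psi_k(y)=\varphi_k(y)+(1-b_k)(\omega_k-y),\quad\Delta^f=\max_k\psi_k-\max_k\varphi_k .
\]
The equation $\hat P_k(u)=f_k$ can be written in either of the forms
\begin{equation}\label{twoforms}
(1-b_k)(u_k-\alpha)=\varphi_k(y)-\alpha,\qquad(1-b_k)(u_k+\omega_k-\alpha-y)=\psi_k(y)-\alpha .
\end{equation}
Each left side has maximum zero over $k$. Thus $\hat P(u)=f$ implies $\Delta^f(y(u))=0$.

Conversely, let $\Delta^f(y)=0$. Put $\alpha=\max_k\varphi_k(y)$ and define $u$ by \eqref{twoforms}. Then $\alpha(u)=\alpha$, $y(u)=y$ and $\hat P(u)=f$. The indices maximizing $u_j$ are those maximizing $\varphi_j(y)$, and the indices maximizing $u_j+\omega_j$ are those maximizing $\psi_j(y)$.

\emph{Step 2: the zeros.} Take $f$ from \eqref{masses}. For $k\ge1$ we have $b_0\le b_k$ and $\nu_0<\nu_k$, so $\varphi_k-\varphi_0$ is largest at $y=\nu_k$. Its value there is $\kappa-(2\theta_k-1)\nu_k$, which is negative for small $\kappa$. Hence $0$ is the only maximizer of $\varphi_j(y)$, for every $y$, and $\Delta^f=\max_k\Delta_k$ with $\Delta_k=\psi_k-\varphi_0$. By \eqref{identity},
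\begin{align*}
\Delta_0(y)&=(1-b_0)(\omega_0-y),\\
\Delta_k(y)&=\kappa-(b_0+b_k-1)(\nu_k-y)^+-(1-b_0)(y-\nu_k)^++b_0(\nu_0-y)^+\quad(k\ge1).
\end{align*}
There is no zero of $\Delta^f$ below $\omega_0$. For $k\ge1$, the function $\Delta_k-\kappa$ is convex on $[\omega_0,\nu_k]$, negative at $\omega_0$ by \eqref{gap}, zero at $\nu_k$, and strictly decreasing afterwards. For small $\kappa$ it follows that
\[
\{y\ge\omega_0:\Delta_k(y)\ge0\}=I_k:=\Big[\nu_k-\frac{\kappa}{b_0+b_k-1},\ \nu_k+\frac{\kappa}{1-b_0}\Big],
\]
with $\Delta_k>0$ in the interior. These intervals are disjoint and lie strictly to the right of $\max(\omega_0,\nu_0)$. So the zero set of $\Delta^f$ is $\mathcal Y$, which has $2K-1$ points. Also $|\Delta^f(y)|\to\infty$ as $|y|\to\infty$.

\emph{Step 3: regularity.} Consider the zero of $\hat P-f$ that belongs to $y\in\mathcal Y$. If $y=\omega_0$, every maximum in \eqref{Phat} is attained only at $j=0$. The Jacobian determinant is then $\prod_{k\ge1}(1-b_k)\ne0$.

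If $y$ is an endpoint of $I_i$, then $i$ is the only maximizer of $\psi_j(y)$, and $y\ne\nu_k$ for all $k$. The maximum in $\hat P_k$ is attained only at $0$ if $y<\nu_k$, and only at $i$ if $y>\nu_k$. Since $y>\nu_0$, the Jacobian determinant is $\prod_{k\ne0,i}(1-b_k)$ times
\[
\det\begin{pmatrix}1-b_0&b_0\\b_i&1-b_i\end{pmatrix}=1-b_0-b_i
\qquad\text{or}\qquad
\det\begin{pmatrix}1-b_0&b_0\\0&1\end{pmatrix}=1-b_0,
\]
at the left and the right endpoint respectively. Thus all $2K-1$ zeros are regular.

\emph{Step 4: the equilibria.} Choose small disjoint balls about these zeros on which $\hat P$ is affine. For large $T$ we may take $\Lambda=T$. Choose $z_0$ so small that the hypothesis of Proposition \ref{prop:approx}(i) holds on the balls and the hypothesis of (ii) holds. Since $\max_kf_k=0$, we have $\log(F_kx_0)=Tf_k+O(1)$. Therefore, uniformly on the balls and over all equilibria,
\begin{align*}
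S_k(u):=\frac1T\log\frac{E_k(\lambda)}{x_0}&=\hat P_k(u)-f_k+O\Big(\frac{\log T}T\Big),\\
\frac1T\log\frac{Z^\lambda_T}{Z^\lambda_1}&=y(u)+O\Big(\frac{\log T}T\Big).
\end{align*}
For large $T$, Lemma \ref{lem:lift} gives an equilibrium in each ball. If the balls are small enough, its growth rate is within $\varepsilon$ of the corresponding point of $\mathcal Y$.

Conversely, every equilibrium satisfies $\hat P(u)=f'$ for some $f'$ with $\|f'-f\|=O(T^{-1}\log T)$. By Step 1, $|\Delta^f(y(u))|\le2\|f'-f\|$. By Step 2, its growth rate is within $\varepsilon$ of $\mathcal Y$ when $T$ is large.

\emph{Step 5: further types.} Fix $T$ and $z_0$. Give each new type mass $s\ge0$ and reduce the old masses proportionally. Keep the previous coordinates $u$ for the old multipliers, and use $l_i=\log\lambda_i$ for the new ones. Combine the map of Lemma \ref{lem:lift} with $l_i\mapsto\log(x_i/H_i)$. At $s=0$ the benchmarks do not depend on $l$, so the combined map sends the product of each ball with a large cube into its interior. By continuity the same holds for small $s>0$. Brouwer's theorem gives an equilibrium in each of these disjoint products.
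\end{proof}

\begin{proof}[Proof that (c) implies (a) in Theorem \ref{thm:unique}]
If (a) fails, label two types $0$ and $1$ so that $b_0\le b_1$ and $b_0+b_1>1$. Condition \eqref{gap} holds when $\eta_1/\eta_0$ is large. Apply Theorem \ref{thm:many} to these two types, and add the others with constant coefficients, wealth $x_0$ and small masses. The resulting game has at least three equilibria.
\end{proof}

\begin{corollary}\label{cor:many}
Fix common preferences with $b>1/2$, and consider games with constant coefficients and common initial wealth. For every $K\ge2$, some such game with $K$ types has at least $2K-1$ equilibria. For every nonempty compact set $\mathcal E\subset(0,\infty)$ and every $\varepsilon>0$, some such game has a set of equilibrium growth rates within Hausdorff distance $\varepsilon$ of $\mathcal E$.
\end{corollary}

\begin{proof}
Since $\theta>1/2$, \eqref{identity} gives $\omega_0>\nu_0$, and \eqref{gap} reduces to $\nu_k>\omega_0$. The Sharpe ratios can be chosen so that $\omega_0<\nu_1<\dots<\nu_{K-1}$ are any prescribed positive numbers. Choose these numbers to approximate $\mathcal E$, and take $\kappa$ small.
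\end{proof}

\begin{remark}
For $\gamma=3$ and $\theta=1$, Theorem \ref{thm:many} applies to any distinct Sharpe ratios with $\eta_k>2\eta_0$ for $k\ge1$. The mechanism is a feedback between two groups. A majority with poor returns expects a high future standard and saves for it, which lowers the present standard. A minority with good returns then postpones its consumption, and its returns raise the future standard. The two responses have gains $b_0/(1-b_0)$ and $b_k/(1-b_k)$. Their product exceeds one exactly when $b_0+b_k>1$.
\end{remark}

\subsection{Piecewise Constant Coefficients}

In this subsection all types have the same preferences $(\gamma,\theta)$, and $T=\delta=1$. Put $q=b/(1-b)$.

\begin{definition}[The problem $\textsc{Habit}(\gamma,\theta)$]
Fix rational $\gamma$ and $\theta$. An instance lists rational numbers $F_k,x_k,z_0$, the rational values of each $\eta_k^2$ on $N$ equal subintervals of $[0,1]$, and an integer bound $\Lambda$ written in unary. A solution is a rational $\lambda\in(0,\infty)^K$ with
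\[
\tfrac12\le E_k(\lambda)/x_k\le2\qquad\text{for all }k.
\]
\end{definition}

Thus a solution is an exact equilibrium for initial wealths within a factor of two of the given ones.

\begin{theorem}\label{thm:hard}
Consider common preferences $(\gamma,\theta)$, rational in (i) and (ii).
\begin{itemize}
\item[(i)] If $b\le1/2$, then $\textsc{Habit}(\gamma,\theta)$ is solvable in polynomial time. For $\varepsilon\in(0,1)$, the accuracy $|\log(E_k(\lambda)/x_k)|\le\varepsilon$ can be reached in time polynomial in the input length and $1/\varepsilon$.
\item[(ii)] If $b>1/2$, then $\textsc{Habit}(\gamma,\theta)$ is PPAD-hard, even with common initial wealth.
\item[(iii)] If $b>1/2$, then for every $M\ge1$ there is a game with $2M+1$ types, common initial wealth and piecewise constant coefficients that has at least $3^M$ equilibria.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:hard}(i)]
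With common preferences, \eqref{system} is a Bernoulli equation, and
\begin{equation}\label{bernoulli}
Y_t:=(e^tZ_t^\lambda)^{1-b}=z_0^{1-b}+(1-b)\sum_jF_j\lambda_j\int_0^te^{(1-b)s+g_j(s)}ds .
\end{equation}
Also $(\X^\lambda)^{1-b}$ is a constant multiple of $\prod_j\lambda_j^{F_j}$. Hence, as a function of $l=\log\lambda$, the map $\Psi_k(l)=\log(x_k/H_k)$ is $|q|$-Lipschitz. Here $|q|\le1$, and $l_k-\Psi_k(l)=\log(E_k(\lambda)/x_k)$. By Proposition \ref{prop:exist}, $\Psi$ has a fixed point $l^*$ with $\|l^*\|\le R':=CR$, where we may take $R'\ge1$.

We use the anchored iteration $l^0=0$, $l^{i+1}=(1-s)\Psi(l^i)$ \citep[cf.][]{Halpern}, with $s=\varepsilon/(8R')$. By induction $\|l^i-l^*\|\le R'$, so $\|\Psi(l^i)\|\le2R'$. Since $(1-s)\Psi$ is a contraction,
\[
\|l^i-\Psi(l^i)\|\le\|l^i-l^{i+1}\|+2R's\le2R'(1-s)^i+\varepsilon/4 .
\]
This is at most $\varepsilon/2$ after polynomially many steps. An error of at most $\varepsilon'=s\varepsilon/8$ in each step moves the iterates by at most $\varepsilon/8$, and the residual by at most $\varepsilon/4$.

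It remains to evaluate $\Psi$ to accuracy $\varepsilon'$. The logarithm of the integrand of $H_k$ is $a_k(t)-bt+q\log Y_t$. The function $Y$ is explicit and increasing, with $|\log Y|\le CR$ and $\dot Y\le e^{CR}$. Bisection therefore divides $[0,1]$, in polynomial time, into $O(R/\varepsilon')$ intervals on which this logarithm varies by at most $\varepsilon'/2$. A Riemann sum gives the required accuracy. Finally, $R$ is polynomially bounded in the input length, and we round $e^{l^i}$ to a rational vector.
\end{proof}

For parts (ii) and (iii) we show that Sharpe ratios can reproduce a prescribed network of interactions. From now on $b>1/2$, so $q>1$. By \eqref{identity}, $\nu_k(t)=\beta\omega_k(t)$ with
\[
\beta=\frac{1-b}{2\theta-b}\in(0,1).
\]
Put $D=3(1+q)$. A \emph{network} is a directed graph on $\{1,\dots,N\}$ without loops, in which every node has in-degree one or two, together with biases $h_k\in[1,q]$. For $j,k\in\{0,\dots,N\}$ set
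\[
\hat M_{kj}=\begin{cases}0,&j=0\text{ or }j\to k,\\-D,&\text{otherwise},\end{cases}
\qquad Q_k(u)=u_k-h_k+q\max_j(u_j+\hat M_{kj}),\qquad h_0=0 .
\]

\begin{lemma}\label{lem:wiring}
For every network there are continuous, strictly increasing functions $G_0,\dots,G_N$ on $[0,1]$, affine between consecutive multiples of $1/N$ and with slopes at most $CN^2$, such that
\begin{equation}\label{wiring}
\max_{0\le t\le1}\big(G_j(t)-\beta G_k(t)\big)=\hat M_{kj}-\beta D\,1_{\{k=0\}} .
\end{equation}
For rational preferences they can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Every subgraph has a node of total degree at most four. Hence a greedy algorithm colors the nodes with five colors so that adjacent nodes have different colors. Renumber the nodes so that each color class is an interval.

Let $t_i=(i-1)/N$ for $1\le i\le N+1$, and let $d=2D/(\beta(1-\beta))$. Define $\tau_{N+1}=D/(1-\beta)$ and, for $i\le N$,
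\[
\tau_i=\begin{cases}\tau_{i+1}+d,&\text{if $i<N$ and $i,i+1$ have the same color},\\ \tau_{i+1}/\beta+d,&\text{otherwise}.\end{cases}
\]
The second case occurs at most five times, so $\tau_1\le CN$. Put $G_0(t_i)=-\beta\tau_i$ for all $i$. For $k\ge1$, put $G_k(t_{N+1})=-\tau_{N+1}$ and, for $i\le N$,
\[
G_k(t_i)=\begin{cases}
-\beta\tau_i,&k=i,\\
-\beta\tau_i-D,&k\ne i\text{ has the color of }i,\\
-\tau_i,&i\to k,\\
-\tau_i+D/\beta,&\text{otherwise}.
\end{cases}
\]
The coloring makes these cases exclusive. Interpolate linearly between the dates.

At $t_i$, let $\overline V_k=-\beta\tau_i-G_k(t_i)$ and $\underline V_k=G_k(t_i)+\tau_i$. Then
\[
G_j(t_i)-\beta G_k(t_i)=-\overline V_j-\beta\underline V_k .
\]
For $i\le N$ we have $\overline V_k+\underline V_k=(1-\beta)\tau_i\ge D+2D/\beta$. Consequently:
\begin{itemize}
\item $\overline V_j=0$ for $j\in\{0,i\}$, and $\overline V_j\ge D$ otherwise;
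\item $\underline V_k=0$ if $i\to k$, and $\beta\underline V_k\ge D$ otherwise;
\item $\beta\underline V_0\ge\beta D+2D$.
\end{itemize}
At $t_{N+1}$, the pair $(\overline V_k,\underline V_k)$ is $(0,D)$ for $k=0$ and $(D,0)$ for $k\ge1$. The maximum in \eqref{wiring} is attained at one of the dates. By the list above, it is attained at $t_j$ if $j\to k$, and at $t_{N+1}$ in every other case, with the stated value.

We check monotonicity. All values $G_k(t_i)$ lie in $[-\tau_i,-\beta\tau_i]$. If $\tau_i=\tau_{i+1}/\beta+d$, then
\[
G_k(t_i)\le-\beta\tau_i<-\tau_{i+1}\le G_k(t_{i+1}).
\]
Otherwise $i$ and $i+1$ share a color. The increment of $G_k$ is then at least $\beta d-D>0$ if $k=0$ or $k$ has that color, and at least $d-D/\beta>0$ if not. Finally, all slopes are at most $N\tau_1\le CN^2$.
\end{proof}

\begin{lemma}\label{lem:decode}
If $\|Q(u)\|\le\varepsilon/2$ with $\varepsilon\le1$, then
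\begin{equation}\label{gate}
\Big|u_k-h_k+q\max_{j\to k}u_j^+\Big|\le\varepsilon,\qquad k=1,\dots,N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar u=\max_{j\ge1}u_j$ be attained at $k$. From $Q_k(u)\le1$ we get $\bar u+q(\bar u-D)\le1+q$, that is, $\bar u-D\le-2$. Since $Q_0(u)=u_0+q\max(u_0,\bar u-D)\ge-1$, we must have $u_0>\bar u-D$. Hence $(1+q)|u_0|\le\varepsilon/2$, and for $k\ge1$ the maximum in $Q_k$ equals $\max(u_0,\max_{j\to k}u_j)$. Replacing $u_0$ by zero gives \eqref{gate}.
\end{proof}

We use the following theorem of \citet[Definition 1 and Theorem 2.1]{DFHM}. An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
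\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Their theorem states that finding a solution is PPAD-complete. The next lemma uses the usual device of amplifying two shifted copies of a signal.

\begin{lemma}\label{lem:circuit}
Fix a rational $q>1$ and put $\varepsilon_0=(q-1)^2/(16q^2)$. Given a network with rational biases, finding a solution of \eqref{gate} with $\varepsilon=\varepsilon_0$ is PPAD-hard.
\end{lemma}

\begin{proof}
Read $u_k\le0$ as the value $0$, read $u_k\ge1-\varepsilon_0$ as $1$, and read all other numbers as $\bot$. Let $h'=(1+q)/2$, and consider a node with bias $1$ or $h'$. If all its inputs read $0$, then \eqref{gate} shows that it reads $1$. If some input reads $1$, then $u_k\le h'-q(1-\varepsilon_0)+\varepsilon_0\le0$. So a node with two inputs and bias $1$ implements NOR, and a node with one input negates the values $0$ and $1$.

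Let $d_0=(q-1)/8$, and fix $r\ge1$ with $(h')^{2r-1}d_0\ge1$. Replace each PURIFY gate by two directed paths with $2r$ edges, leading from its input to its two outputs. Give bias $h'$ to the first node after the input on one path, and bias $1$ to all other nodes after the input. If the input reads $0$ or $1$, both outputs copy it.

For any input, the first nodes of the two paths differ by at least $h'-1-2\varepsilon_0\ge2d_0$. So one of them is at distance at least $d_0$ from $u_*=1/(1+q)$. Follow that path. If a node $j$ reads $\bot$ and $|u_j-u_*|\ge d_0$, its successor $k$ satisfies
\[
|u_k-u_*|\ge q|u_j-u_*|-\varepsilon_0\ge h'|u_j-u_*|,
\]
because $u_*=1-qu_*$. A node that reads $\bot$ is at distance less than one from $u_*$. By the choice of $r$, some node on the path reads $0$ or $1$, and then so do all later nodes. This verifies the PURIFY rule. The network is larger than the circuit only by a constant factor.
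\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(ii) and (iii)]
Given a network and an integer $L\ge2$, define a game with types $0,\dots,N$ by
\[
\eta_k^2=2\theta\gamma\beta L\,\dot G_k,\qquad\text{so that}\qquad\omega_k(t)=L\big(G_k(t)-G_k(0)\big).
\]
We may take $\Lambda\le CLN^2$. Set
\[
v_k=L\big(u_k+G_k(0)\big),\qquad f_k=(1-b)h_k+(1-b+b\beta)G_k(0)-b\beta D\,1_{\{k=0\}} .
\]
Substituting \eqref{wiring} into \eqref{tropical} gives $P_k(v)-Lf_k=L(1-b)Q_k(u)$. Choose integers $n_k$ with $|n_k\log2-Lf_k|\le1$. Give every agent the wealth $x=\sum_k2^{n_k}$, and put $F_k=2^{n_k}/x$. By Proposition \ref{prop:approx}(i),
\begin{equation}\label{netapprox}
\left|\frac{\log(E_k(\lambda)/x)}{L(1-b)}-Q_k(u)\right|\le\frac{C\log(LN)}{L}\qquad\text{whenever }\log z_0\le\max_jv_j .
\end{equation}

For (ii), take $L=L_0N$, where the integer $L_0$ depends only on the preferences. Let $z_0$ be a power of two that satisfies the hypothesis of Proposition \ref{prop:approx}(ii) and has a polynomially bounded exponent. The instance is constructed in polynomial time, and \eqref{netapprox} holds at each of its solutions. If $L_0$ is large enough, every solution has $\|Q(u)\|\le\varepsilon_0/4$. From it we compute a rational vector $\tilde u$ with $\|Q(\tilde u)\|\le\varepsilon_0/2$. Lemmas \ref{lem:decode} and \ref{lem:circuit} complete the reduction.

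For (iii), take $M$ disjoint directed cycles of length two, with all biases equal to $1$. Put $u_0=0$, and on each cycle independently choose one of the pairs
\[
(1,1-q),\qquad(1-q,1),\qquad\Big(\frac1{1+q},\frac1{1+q}\Big).
\]
This gives $3^M$ zeros of $Q$. At each of them, every maximum in $Q$ has a single maximizer. The Jacobian is block triangular. The block of type $0$ is $1+q$, and the block of each cycle has determinant $1$ or $1-q^2$. So all these zeros are regular. Choose disjoint balls about them, then $L$ large, and then $z_0$ so small that \eqref{netapprox} holds on the balls. Lemma \ref{lem:lift} gives an equilibrium in each ball.
\end{proof}

\begin{remark}
The vector $\lambda$ has a direct meaning: $\lambda_kz_0^b$ is the initial consumption rate of type $k$. By \eqref{bernoulli}, $\log E$ is $(1-b)^{-1}$-Lipschitz in $\log\lambda$ when $b>0$. So for $b>1/2$ it is already PPAD-hard to find the initial consumption rates of some exact equilibrium within a factor of $2^{1-b}$. Together with Proposition \ref{prop:exist}, the Lipschitz bound also shows that every instance has a solution of polynomial length.
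\end{remark}

\section{The Shape of Equilibrium Consumption}\label{sec:hump}

We return to arbitrary preferences. A smooth function has a \emph{hump} if its derivative is positive at some time and negative at a later time. It has \emph{at most one hump} if its derivative does not take the signs $+,-,+,-$ at four increasing times. Let $m=\sum_kF_km_k$ be aggregate consumption.

\begin{theorem}\label{thm:hump}
Let the coefficients be constant.
\begin{itemize}
\item[(i)] In every equilibrium, $m$ has no hump. In particular, expected consumption has no hump when $K=1$.
\item[(ii)] In every equilibrium, each expected consumption $m_k$ and each consumption-to-wealth ratio $c^k$ has at most one hump.
\item[(iii)] For any common preferences with $\gamma<1$, there is a game with two types and common initial wealth in whose equilibrium $m_1$ has a hump and $z_0<m(0)$.
\end{itemize}
\end{theorem}

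\begin{proof}
Let $\rho=\dot Z/Z$, so that $\rho+\delta=\delta m/Z>0$. The growth rate of $m_k$ is $r_k=\dot g_k+b_k\rho$, where $\dot g_k$ is a positive constant. Let $\langle\cdot\rangle$ denote the average over types with weights $F_km_k/m$, and put $V=\langle(r-\langle r\rangle)^2\rangle\ge0$. Differentiation gives
\begin{equation}\label{fisher}
\frac{\dot m}{m}=\langle r\rangle,\qquad\dot\rho=(\rho+\delta)(\langle r\rangle-\rho),\qquad\frac{d}{dt}\langle r\rangle=V+\langle b\rangle\dot\rho .
\end{equation}
The variance term is the one in the fundamental theorem of natural selection of \cite{Fisher}.

(i) Where $\langle r\rangle=0$, we have $\langle b\rangle\rho=-\langle\dot g\rangle$. There \eqref{fisher} gives $\frac d{dt}\langle r\rangle=V+(\rho+\delta)\langle\dot g\rangle>0$. So $\langle r\rangle$ cannot pass from positive to negative values.

(ii) The function $\psi=\langle r\rangle-\rho$ has the sign of $\dot\rho$ and satisfies
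\[
\dot\psi=V-(1-\langle b\rangle)(\rho+\delta)\psi .
\]
After multiplication by a positive integrating factor, $\psi$ is nondecreasing. Hence there is $t_*\in[0,T]$ such that $\rho$ is nonincreasing on $[0,t_*]$ and nondecreasing on $[t_*,T]$. So $r_k$ is monotone on each of these two intervals, and cannot take the signs $+,-,+,-$.

Next, $\ell=\dot c^k/c^k=\dot a_k+b_k\rho+c^k$ satisfies $\dot\ell=b_k\dot\rho+c^k\ell$. Thus $\ell(t)\exp(-\int_0^tc^k_s\,ds)$ is monotone on the same two intervals, and the same conclusion follows.

(iii) Here $b<0$. Choose Sharpe ratios with $\dot g_1+b\dot g_2/(1-b)<0$. For $F_1\in(0,1)$ and $F_2=1-F_1$, take $\lambda_k=1/F_k$. Then $Z^\lambda$ does not depend on $F_1$. The function $(Z^\lambda)^{1-b}$ solves a linear equation with forcing proportional to $e^{\dot g_1t}+e^{\dot g_2t}$, and $\dot g_2>\dot g_1$. Hence $\rho(t)\to\dot g_2/(1-b)$ as $t\to\infty$.

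Choose $z_0$ so that $\rho(0)=\delta(2z_0^{b-1}-1)$ is positive and small. Then $z_0<m(0)$ and $r_1(0)>0$. Fix $T$ so large that $r_1(T)<0$. By \eqref{system}, $\log\X^\lambda$ is continuous and bounded for $F_1\in(0,1)$. So $E_1/E_2=F_2H_1/(F_1H_2)$ takes every positive value. Choose $F_1$ with $E_1=E_2$, and let this be the common initial wealth. Then $\lambda$ is an equilibrium, and it is the only one by Theorem \ref{thm:unique}.
\end{proof}

The humps plotted by \cite{LiangZhang} are humps of the ratio $c^k$. Part (ii) shows that no choice of parameters produces a second one. For expected consumption, parts (i) and (iii) give a precise form to their suggestion that heterogeneity is what produces the hump.

\section{Conclusions and Open Problems}\label{sec:concl}

In the power utility habit game with finitely many types and no common noise, the pairwise inequality \eqref{cond} is exactly the restriction on preferences that guarantees a unique equilibrium. For common preferences, it also marks the boundary between polynomial time and PPAD-hardness for the problem $\textsc{Habit}(\gamma,\theta)$. Beyond it, differences in Sharpe ratios alone can create arbitrarily many equilibria.

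Our examples are asymptotic. It remains open how large the region of multiplicity is for calibrated horizons, masses and initial habits. We do not know whether $2K-1$ is the largest possible number of equilibria with constant coefficients, or whether hardness persists in that case. Finally, all results here concern the mean field game. It would be interesting to determine which of its equilibria are limits of exact Nash equilibria of the $n$-agent game.

\appendix
\section{Estimates for the System \eqref{system}}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Write $Z=Z^\lambda$, $\phi=\log Z$, $\chi=\log\X^\lambda$ and $\vartheta=\min_j(1-b_j)\ge1/\max_j\gamma_j$. The functions $\omega_j$, $\nu_j$ and $\zeta$ are nondecreasing and $C\Lambda$-Lipschitz.

\emph{Upper bounds.} The ODE in \eqref{system} reads
\[
\dot\phi(t)=\delta\Big(\sum_je^{(1-b_j)(v_j+\omega_j(t)-\phi(t))}-1\Big).
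\]
The right side is negative whenever $\phi(t)>\zeta(t)+\vartheta^{-1}\log K$. Since $\phi(0)\le\zeta(0)$ and $\zeta$ is nondecreasing,
\begin{equation}\label{upperZ}
\phi(t)\le\zeta(t)+\vartheta^{-1}\log K,\qquad t\in[0,T].
\end{equation}
The second equation in \eqref{system}, the inequality of arithmetic and geometric means, and $A_j/(2\gamma_j)\le g_j$ give $e^\chi\le\sum_jF_j\lambda_je^{g_j(T)+b_j\chi}$. Equivalently, $1\le\sum_je^{(1-b_j)(v_j+\omega_j(T)-\chi)}$. Hence
\begin{equation}\label{upperX}
\chi\le\zeta(T)+\vartheta^{-1}\log K .
\end{equation}

\emph{Lower bound.} Keeping only the $j$-th term of the sum in the ODE, we get
\[
\frac d{dt}Z_t^{1-b_j}\ge\delta(1-b_j)\big(F_j\lambda_je^{g_j(t)}-Z_t^{1-b_j}\big).
\]
Let $s_0=1/(2\Lambda)\le T/2$. For $t\ge s_0$, integration over $[t-s_0,t]$ yields
\[
Z_t^{1-b_j}\ge\big(1-e^{-\delta(1-b_j)s_0}\big)F_j\lambda_je^{g_j(t-s_0)}\ge\frac{\vartheta}{4\Lambda^2}\,e^{(1-b_j)(v_j+\omega_j(t-s_0))}.
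\]
Take logarithms, use the Lipschitz bound on $\omega_j$, and maximize over $j$. This gives
\begin{equation}\label{lowerZ}
\phi(t)\ge\zeta(t)-C\log\Lambda,\qquad t\in[s_0,T].
\end{equation}
Together with \eqref{upperZ}, this is the second estimate in (i).

\emph{The budget.} We have
\[
H_k=\int_0^Te^{b_k(\phi(t)-\nu_k(t))}dt+e^{b_k(\chi-\nu_k(T))}.
\]
Put $\Gamma_k=\max_t(\zeta(t)-\nu_k(t))=\max_j(v_j+M_{kj})$. By \eqref{upperZ} and \eqref{upperX},
\[
H_k\le(T+1)K^{1/\vartheta}e^{b_k\Gamma_k}.
\]
There is an interval of length $s_0$ in $[s_0,T]$ all of whose points are within $2s_0$ of a maximizer of $\zeta-\nu_k$. On that interval, \eqref{lowerZ} gives $\phi-\nu_k\ge\Gamma_k-C\log\Lambda$. Therefore $|\log H_k-b_k\Gamma_k|\le C\log\Lambda$. Since $\log(F_kE_k)=(1-b_k)v_k+\log H_k$, this proves (i).

For (ii), suppose that $\max_jv_j<\log z_0$. The proofs of \eqref{upperZ} and \eqref{upperX} apply with $\zeta$ replaced by the constant $\log z_0+\max_j\omega_j(T)$. Since $\omega_j(T)\le C\Lambda^2$ and $\nu_k\ge0$, we obtain
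\[
\log(F_kE_k(\lambda))\le\log z_0+C_1\Lambda^2\qquad\text{for every }k.
\]
Take $k$ to maximize $F_kx_k$. If the constant in (ii) is at least $C_1+1$, this inequality contradicts $E_k(\lambda)\ge x_k/2$.
\end{proof}

\end{document}
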